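# CHIP and Strong CHIP Remain Distinct When Required in Every Relative Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear regularity, strong CHIP, and CHIP are successively weaker properties of two closed convex cones. Bauschke, Borwein, and Tseng separated them by carefully positioned examples in $\mathbb R^4$. We ask what happens when one of the cones is rotated.

In $\mathbb R^n$, $n\ge4$, we determine all pairs of closed convex cones that have one of these properties in every relative position. For linear regularity and strong CHIP, only the obvious pairs occur. For CHIP there is exactly one further family: a hyperplane or halfspace together with one of a class of nonpolyhedral cones. This class is closed under polarity, and its members have countably many faces. We also characterize the cones that arise as intersections of nontransversal pairs whose CHIP survives small rotations. Finally, the rotations at which the three properties disagree form a set of codimension at least three, and this bound is sharp.

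**Keywords:** CHIP, strong CHIP, linear regularity, polyhedral cone, exposed face, rotation

**Mathematics Subject Classification:** Primary 90C25; Secondary 52A20

## 1. Introduction

Let $K_1,K_2$ be closed convex cones in a Euclidean space $X$ of dimension $n$, and put $C:=K_1\cap K_2$. The pair may enjoy the following properties.

**"linear regularity"** For some $\kappa>0$ and all $x\in X$,
$$d(x,C)\le\kappa\max\{d(x,K_1),d(x,K_2)\}.$$

**"strong CHIP"** $\;N_C(x)=N_{K_1}(x)+N_{K_2}(x)$ for all $x\in C$.

**"CHIP"** $\;T_C(x)=T_{K_1}(x)\cap T_{K_2}(x)$ for all $x\in C$.

For cones, linear regularity is the same as bounded linear regularity, and
$$\text{linear regularity}\ \Rightarrow\ \text{strong CHIP}\ \Rightarrow\ \text{CHIP}.$$
Bauschke, Borwein, and Tseng [4] proved that both arrows can be reversed in $\mathbb R^3$, and that neither can in $\mathbb R^4$. (The first of these two separations was obtained earlier by Bakan; see [4, Remark 3.4].) Imposed on a cone and the span of each of its faces, the three properties now define the *amenable*, *nice*, and *tangentially exposed* cones [9, 11, 13].

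In both examples of [4], one cone lies in a hyperplane that touches the other along a three-dimensional face. The examples thus depend on an exact alignment. By contrast, two familiar sufficient conditions for linear regularity tolerate rotations:

- *transversality*, that is, $K_1-K_2=X$, survives small rotations of $K_2$;
- *polyhedrality* of both cones survives all rotations.

It is natural to wonder whether the three properties still differ once the alignment is taken away.

*Our goal is to find all pairs $\{K_1,K_2\}$ such that $\{K_1,gK_2\}$ has a given one of the three properties for every rotation $g$, and to study the same question for small rotations.*

Call a closed convex cone *pseudopolyhedral* if it has CHIP with every hyperplane. Sections 3–5 contain the following results.

(i) There is a nonpolyhedral pseudopolyhedral cone in $\mathbb R^4$ (Corollary 3.2). Pseudopolyhedral cones are closed under polarity and have countably many faces. Their faces are exactly the *angular* cones of Definition 2.5 (Theorem 3.3).

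(ii) For $n\ge4$, CHIP with every subspace of codimension two does force polyhedrality (Theorem 4.1).

(iii) For $n\ge4$, a pair has CHIP in every position if and only if both cones are polyhedral, or one is $X$ or has dimension at most one, or one is a hyperplane or halfspace and the other is pseudopolyhedral. For strong CHIP and linear regularity, the last alternative disappears (Theorem 4.2).

(iv) The intersections of nontransversal pairs that keep CHIP under small rotations are exactly the angular cones, where one extra dimension is allowed for the converse (Theorem 5.1). For semialgebraic cones, such persistence of CHIP implies linear regularity (Corollary 5.2).

(v) For $n\ge4$, the rotations giving CHIP without linear regularity have codimension at least three, and three is attained (Theorem 5.4).

The closest earlier results concern closedness, that is, strong CHIP. Mirkil [10] showed that a closed convex cone whose two-dimensional projections are all closed is polyhedral, and Klee [8] gave related criteria, among them Fact 2.4 below. Borwein and Moors [5] and Dinh and Pham [6] proved that closedness of linear images is stable for most linear maps. Our statements on strong CHIP follow from Klee's criterion and are included for contrast. The point of this paper is that the Mirkil–Klee phenomenon extends to the weaker property CHIP, with a single exception. I know of no earlier treatment of this question.

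Our notation follows [4, 12]. All cones are convex and contain $0$, but they are closed only when we say so. Hyperplanes and the boundaries of halfspaces pass through $0$. We write $S^\oplus:=\{y:\langle y,S\rangle\ge0\}$ and $\operatorname{lin}S:=S\cap(-S)$. The *exposed faces* of a closed cone $K$ are the sets $K\cap y^\perp$ with $y\in K^\oplus$; they include $K$ itself. A *rotation* is an element of $SO(X)$.

## 2. A tool kit

### Faces and polars

The following standard facts will be used freely; see [12, Sections 6, 14, 16, 18].

**Fact 2.1.** *Let $S$ be a cone, and let $K,L$ be closed cones.*

(i) *If $F$ is the smallest face of $S$ containing $y\in S$, then $y\in\operatorname{ri}F$, $\operatorname{lin}(S+\mathbb Ry)=\operatorname{span}F$, and $S+\mathbb Ry=S+\operatorname{span}F$.*

(ii) *If $y,y'\in S$, then $S+\mathbb Ry+\mathbb Ry'=S+\mathbb R(y+y')$.*

(iii) *If $x\in K$, then $T_K(x)=\operatorname{cl}(K+\mathbb Rx)$ and $T_K(x)^\oplus=K^\oplus\cap x^\perp$.*

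(iv) *A vector $y\in K^\oplus$ lies in $\operatorname{ri}K^\oplus$ if and only if $K\cap y^\perp$ is a subspace, which is then $\operatorname{lin}K$.*

(v) *$(K\cap L)^\oplus=\operatorname{cl}(K^\oplus+L^\oplus)$.*

### The three properties in dual form

**Definition 2.2.** A cone $S$ is *nearly closed* if $S\cap x^\perp$ is dense in $(\operatorname{cl}S)\cap x^\perp$ for every $x\in S^\oplus$. Equivalently, $S$ contains the relative interior of every exposed face of $\operatorname{cl}S$.

Any cone lying between a nearly closed cone and its closure is nearly closed.

**Proposition 2.3.** *Let $K_1,K_2$ be closed cones, $C:=K_1\cap K_2$, and $S:=K_1^\oplus+K_2^\oplus$.*

(i) *The pair has strong CHIP if and only if $S$ is closed.*

(ii) *The pair has CHIP if and only if $S$ is nearly closed.*

(iii) *The pair is transversal if and only if $K_1^\oplus\cap(-K_2^\oplus)=\{0\}$, and then it is linearly regular.*

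(iv) *If the pair has CHIP and $C$ is polyhedral, then it is linearly regular.*

**Proof.** (i): See [3, Proposition 20].

(ii): We have $S^\oplus=C$. For $x\in C$,
$$S\cap x^\perp=(K_1^\oplus\cap x^\perp)+(K_2^\oplus\cap x^\perp).$$
The polar of this cone is $T_{K_1}(x)\cap T_{K_2}(x)$, while the polar of $(\operatorname{cl}S)\cap x^\perp$ is $T_C(x)$.

(iii): The equivalence follows by taking polars. For linear regularity, see [2, Theorem 4.3].

(iv): All faces of the polyhedral cone $C^\oplus$ are exposed, so $S=C^\oplus$ by (ii). Write each of finitely many generators of $C^\oplus$ as $y_{k,1}+y_{k,2}$ with $y_{k,i}\in K_i^\oplus$. The polyhedral cones $P_i:=\{x:\langle y_{k,i},x\rangle\ge0\ \forall k\}$ satisfy $P_i\supseteq K_i$ and $P_1\cap P_2=C$. Hoffman's bound [7] gives
$$d(x,C)\le\kappa\max_i d(x,P_i)\le\kappa\max_i d(x,K_i).\qquad\square$$

Let $K$ be a closed cone. A hyperplane $y^\perp$ is transversal to $K$ unless $y$ or $-y$ lies in $K^\oplus$. Consequently,
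$$K\text{ is pseudopolyhedral}\iff K^\oplus+\mathbb Ry\text{ is nearly closed for every }y\in K^\oplus.\tag{1}$$

### Klee's criterion

**Fact 2.4** (Klee [8]). *If $S$ is a cone and $S+\mathbb Ry$ is closed for every $y\in S$, then $S$ is polyhedral.*

**Proof.** We include the short argument, by induction on the codimension of $\operatorname{lin}S$. Taking $y=0$ shows that $S$ is closed. Passing to $(\operatorname{lin}S)^\perp$, we may assume that $S$ is pointed and nonzero.

Let $y\in S$ be a unit vector. By Fact 2.1.(ii), $S+\mathbb Ry$ inherits the hypothesis, so it is polyhedral by induction. Its finitely many generators are feasible directions of $S$ at $y$. Hence $S$ and $S+\mathbb Ry$ coincide near $y$, and no other unit vector near $y$ spans an extreme ray of $S$. By compactness, $S$ has finitely many extreme rays. $\square$

### Angular cones

For a closed cone $C$ and $x\in C$, write
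$$N_x:=C^\oplus\cap x^\perp,\qquad L_x:=N_x^\perp=\operatorname{lin}T_C(x).$$

**Definition 2.5.** A closed cone $C$ is *angular* if $\{C,\,L_x\cap L_{x'}\}$ has CHIP for all $x,x'\in C$.

This property does not depend on the ambient space. We shall link it to the following condition on a cone $S$:
$$S+\mathbb Ry\ \text{ is nearly closed for every }y\in S.\tag{$*$}$$

**Proposition 2.6.** *Let $C$ be a closed cone.*

(i) *If $C=S^\oplus$ for a cone $S$ satisfying $(*)$, then $C$ is angular.*

*Suppose from now on that $C$ is angular.*

(ii) *Every face $F$ of $C$ is exposed, and $\operatorname{span}F=L_x$ for $x\in\operatorname{ri}F$.*

(iii) *$C$ has countably many faces. If $C$ is semialgebraic, then it is polyhedral.*

(iv) *$S:=\bigcup_{x\in C}\operatorname{ri}N_x$ is a countably generated cone that satisfies $(*)$, and $S^\oplus=C$.*

**Proof.** (i): Take $y\in\operatorname{ri}N_x$ and $y'\in\operatorname{ri}N_{x'}$. Both lie in $S$, because $S$ is nearly closed. By Fact 2.1,
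$$C^\oplus+(L_x\cap L_{x'})^\perp=C^\oplus+\operatorname{span}N_x+\operatorname{span}N_{x'}=C^\oplus+\mathbb R(y+y').$$
This cone lies between $S+\mathbb R(y+y')$ and its closure, so it is nearly closed. Now apply Proposition 2.3.(ii).

For the remaining items, note that if $y\in\operatorname{ri}N_x$ and $w\in C\cap L_x$, then
$$N_x\subseteq N_w\quad\text{and}\quad T_C(w)\cap y^\perp=T_C(w)\cap L_x.\tag{2}$$
Indeed, a vector of $T_C(w)$ is nonnegative on $N_x$, so it vanishes on $N_x$ as soon as it vanishes at $y$. The choice $w=0$ gives $C\cap y^\perp=C\cap L_x$.

(ii): Let $x\in\operatorname{ri}F$. By CHIP, the tangent cone at $x$ of the exposed face $C\cap L_x$ is the subspace $L_x$. So this face spans $L_x$ and has $x$ in its relative interior. It therefore equals $F$.

(iii): By (ii), $F$ and $N_x$ span complementary orthogonal subspaces. Hence $\operatorname{ri}F-\operatorname{ri}N_x$ is a nonempty open set, and the projection onto $C$ maps it into $\operatorname{ri}F$. Different faces give disjoint open sets, so there are countably many faces.

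If $C$ is semialgebraic, then so is the set of unit vectors spanning extreme rays of $C\cap(\operatorname{lin}C)^\perp$. A countable semialgebraic set is finite, so $C$ is polyhedral.

(iv): The set $S$ is invariant under positive scalars. It contains $0$, as we see by taking $x\in\operatorname{ri}C$. It also contains $\operatorname{ri}C^\oplus$, so $S^\oplus=C$.

*Claim 1: $S+S\subseteq S$.* Let $y\in\operatorname{ri}N_x$, $y'\in\operatorname{ri}N_{x'}$, $L:=L_x\cap L_{x'}$, and $w\in\operatorname{ri}(C\cap L)$. By (2) and CHIP, $y,y'\in N_w$ and
$$T_C(w)\cap(y+y')^\perp=T_C(w)\cap L=T_{C\cap L}(w)=\operatorname{span}(C\cap L).$$
Fact 2.1.(iv), applied to $T_C(w)$, yields $y+y'\in\operatorname{ri}N_w$.

*Claim 2: $S$ satisfies $(*)$.* Let $y\in\operatorname{ri}N_x$. The polar of $S+\mathbb Ry$ is $F:=C\cap y^\perp=C\cap L_x$. For $w\in F$, the cone $(S+\mathbb Ry)\cap w^\perp$ contains $\operatorname{ri}N_w+\mathbb Ry$. By (2) and CHIP, the polar of the latter set is
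$$T_C(w)\cap y^\perp=T_C(w)\cap L_x=T_F(w).$$
Hence that set is dense in $F^\oplus\cap w^\perp$, as required.

Finally, $N_x$ depends only on the smallest face containing $x$. So $S$ is a countable union of relatively open convex sets. Each of these is the convex hull of a countable dense subset. $\square$

### Tilting

**Proposition 2.7.** *Let $M_1,M_2$ be closed cones with $M_1\cap(-M_2)\ne\{0\}$, and let $y\in S:=M_1+M_2$. Then there are rotations $g$ arbitrarily close to the identity such that*
$$M_1+gM_2=S+\mathbb Ry.$$

**Proof.** Let $F$ be the smallest face of $S$ containing $y$. Put $V:=\operatorname{span}F$ and $G_i:=M_i\cap F$. Since $F$ is a face, $F=G_1+G_2$. Fix a unit vector $u\in M_1\cap(-M_2)$. From $u+(-u)\in F$ we get $u\in G_1\cap(-G_2)$.

Choose unit vectors $u_1\in\operatorname{ri}G_1$ and $u_2\in-\operatorname{ri}G_2$ close to $u$. Let $g$ be the rotation of the plane $\operatorname{span}\{u_1,u_2\}$ that sends $u_2$ to $u_1$, extended by the identity. (If $u_1=u_2$, take $g=I$.) Then $g$ is close to $I$ and $(g-I)X\subseteq V$. For $g$ close enough to $I$, we still have
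$$\operatorname{span}G_1+g\operatorname{span}G_2=V.$$

The cone $G_1+gG_2$ contains $\pm u_1$. It therefore contains both $G_1+\mathbb Ru_1=\operatorname{span}G_1$ and $gG_2+\mathbb Ru_1=g\operatorname{span}G_2$, and so it equals $V$. Altogether,
$$M_1+gM_2=M_1+gM_2+V=M_1+M_2+V=S+\mathbb Ry.\qquad\square$$

### A supporting frame

**Proposition 2.8.** *Let $n\ge4$, and let $K$ be a closed cone with $\dim K\ge2$ and $\dim\operatorname{lin}K\le n-2$. Then there are orthonormal vectors $x,d,e,f$ such that*
$$x\in K,\qquad d\in T_K(x),\qquad e\in K^\oplus,\qquad K\cap e^\perp\subseteq f^\perp.$$

**Proof.** If $\operatorname{lin}K\neq\{0\}$, let $x$ be a unit vector in $\operatorname{lin}K$. Otherwise, let $x$ be a unit vector spanning an exposed ray of $K$; it exists because a compact base of $K$ has an exposed point. Put $T:=T_K(x)$.

*Case 1: $\dim\operatorname{lin}T\ge2$.* Take a unit vector $d\in(\operatorname{lin}T)\cap x^\perp$. Take a unit vector $e\in K^\oplus$ that exposes $\operatorname{lin}K$ or $\mathbb R_+x$, respectively. Then $e\in T^\oplus$, so $e\perp d$. The subspace spanned by $x$, $d$, and $K\cap e^\perp$ is $\operatorname{lin}K$ or $\operatorname{span}\{x,d\}$.

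*Case 2: $\operatorname{lin}T=\mathbb Rx$.* The cone $T\cap x^\perp$ is pointed and nonzero, so it has an exposed ray $\mathbb R_+d$ with $\|d\|=1$. Take a unit vector $e\in T^\oplus$ with $T\cap e^\perp=\mathbb Rx+\mathbb R_+d$. Then $K\cap e^\perp\subseteq\operatorname{span}\{x,d\}$.

In both cases, $x$, $d$, and $K\cap e^\perp$ lie in a subspace of $e^\perp$ of dimension at most $n-2$. Choose a unit vector $f\in e^\perp$ orthogonal to this subspace. $\square$

## 3. CHIP with every hyperplane $\not\Rightarrow$ polyhedrality

Let $(q_k)$ be a sequence in $X$ tending to $0$, and suppose that the cone $S$ it generates satisfies $(*)$. In $X\times\mathbb R$, define
$$\boxed{K:=\{(x,t):t\ge0,\ \langle q_k,x\rangle+t\ge0\ \ \forall k\}\quad\text{and}\quad Y:=X\times0.}$$

**Theorem 3.1.**

(i) *$K\cap Y=S^\oplus\times0$ is a face of $K$, and $K^\oplus+Y^\perp=S\times\mathbb R$.*

(ii) *If $z=(y,s)\in K^\oplus$, then $y\in S$, and $K^\oplus+\mathbb Rz$ is closed or equals $(S+\mathbb Ry)\times\mathbb R$.*

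(iii) *$K$ is pseudopolyhedral.*

**Proof.** Put $u:=(0,1)$ and $z_k:=(q_k,1)$, and let $M$ be the cone generated by $u,z_1,z_2,\dots$. These vectors form a compact subset of $X\times1$, so $M$ is closed. As $K=M^\oplus$, we have $K^\oplus=M$. This gives (i) and the first assertion of (ii).

(ii): Let $V:=\operatorname{lin}(M+\mathbb Rz)$, so that $M+\mathbb Rz=M+V$.

*Case 1: $u\in V$.* Then $M+\mathbb Rz=M+\mathbb Ru+\mathbb Rz=(S+\mathbb Ry)\times\mathbb R$.

*Case 2: $u\notin V$.* Let $\pi$ be the orthogonal projection onto $V^\perp$. The cone $\pi(M)$ is pointed, and it is generated by the nonzero vectors among $\pi(u),\pi(z_1),\pi(z_2),\dots$. These vectors form a compact set, because $\pi(z_k)\to\pi(u)\neq0$. Their convex hull is compact and, by pointedness, misses $0$. Hence $\pi(M)$ is closed, and so is $M+V=\pi(M)+V$.

(iii): Combine (ii), $(*)$, and (1). $\square$

**Corollary 3.2.** *The cone*
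$$K:=\Big\{(a,b,c,t)\in\mathbb R^4:\ t\ge0,\ \ t+\frac ak+\frac b{k^2}+\frac c{k^3}\ge0,\ \ t+\frac ak-\frac b{k^2}\ge0\ \ \forall k\ge1\Big\}$$
*has strong CHIP with every hyperplane except $Y:=\mathbb R^3\times0$. With $Y$, it has CHIP but not strong CHIP. In particular, $K$ is pseudopolyhedral but not polyhedral.*

**Proof.** Here $S$ is generated by $1\times D_0$, where $D_0$ is the convex hull of the points $(1/k,1/k^2)$ and $(-1/k,0)$. The extreme points of $D:=\operatorname{cl}D_0$ are $(-1,0)$, $(0,0)$, and the points $(1/k,1/k^2)$. Moreover, $D_0=D\setminus\{(0,0)\}$.

The only supporting line of $D$ at $(0,0)$ is the horizontal axis, so this extreme point is not exposed. Hence $S$ is nearly closed but not closed. Near each of its points, $D_0$ coincides with a polygon. Hence $S+\mathbb Ry$ is polyhedral for every nonzero $y\in S$. Thus $(*)$ holds, and Theorem 3.1.(i) settles the hyperplane $Y$.

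Any other hyperplane is either transversal to $K$ or of the form $(y,s)^\perp$ with $(y,s)\in K^\oplus$ and $y\ne0$. In the second case, Theorem 3.1.(ii) applies. $\square$

**Theorem 3.3.**

(i) *A closed cone is pseudopolyhedral if and only if its polar is.*

(ii) *Pseudopolyhedral cones are angular. So they have countably many faces, all exposed, and the semialgebraic ones are polyhedral.*

(iii) *Every face of a pseudopolyhedral cone is angular. Conversely, if $C\subseteq X$ is angular, then $C\times0$ is a face of a pseudopolyhedral cone in $X\times\mathbb R$.*

(iv) *Nonpolyhedral pseudopolyhedral cones exist in $\mathbb R^n$ if and only if $n\ge4$.*

(v) *A nonpolyhedral pseudopolyhedral cone and its polar are both tangentially exposed, and neither is nice.*

**Proof.** (i): A closed cone $K$ is pseudopolyhedral if and only if
$$\operatorname{cl}(K+\mathbb Rx)\cap y^\perp=\operatorname{cl}\big((K\cap y^\perp)+\mathbb Rx\big)$$
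for all orthogonal $x\in K$ and $y\in K^\oplus$. Taking polars turns this identity into
$$\operatorname{cl}\big((K^\oplus\cap x^\perp)+\mathbb Ry\big)=\operatorname{cl}(K^\oplus+\mathbb Ry)\cap x^\perp,$$
which is the same condition for $K^\oplus$.

(ii): By (1), $K^\oplus$ satisfies $(*)$. Apply Proposition 2.6.

(iii): By (ii), a face of $K$ has the form $K\cap y^\perp=(K^\oplus+\mathbb Ry)^\oplus$ with $y\in K^\oplus$. The cone $K^\oplus+\mathbb Ry$ satisfies $(*)$ by (1) and Fact 2.1.(ii), so the face is angular. For the converse, rescale countably many generators of the cone $S$ in Proposition 2.6.(iv) so that they tend to $0$, and apply Theorem 3.1.

(iv): For $n\ge4$, take $K\times\mathbb R^{n-4}$ with $K$ as in Corollary 3.2, and use (1). For $n\le3$, CHIP and strong CHIP agree [4, Theorem 5.1], so Fact 2.4 applies to the polar cone.

(v): By (i), it suffices to treat $K$. Tangential exposure means CHIP with the span of every face, which holds by (ii) and Proposition 2.6.(ii).

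Now let $y\in K^\oplus$ and $F:=K\cap y^\perp$. Proposition 2.6.(ii), applied to $K^\oplus$, shows that the smallest face of $K^\oplus$ containing $y$ spans $F^\perp$. Hence $K^\oplus+\mathbb Ry=K^\oplus+F^\perp$. If $K$ were nice, all these cones would be closed, and Fact 2.4 would make $K$ polyhedral. $\square$

**Remark 3.4.** The idea behind Corollary 3.2 is that CHIP cannot detect a ray missing from $K_1^\oplus+K_2^\oplus$ if that ray is extreme but not exposed in the closure. The same mechanism underlies [4, Section 4]. A parabola and a twisted cubic were used by Roshchina and Tunçel [13, Example 2] to build a tangentially exposed cone that is not nice. What is new here is that a null sequence replaces the curves, so that no other hyperplane finds a defect. By Theorem 3.3.(ii), no semialgebraic example can achieve this.

**Remark 3.5.** Angular cones are plentiful. Let $D\subseteq\mathbb R^2$ be a convex body with at least two supporting lines at each extreme point, and let $C$ be the cone generated by $D\times1$. Then $L_x\cap L_{x'}$ is $\mathbb R^3$, or has dimension at most one, or is the plane spanned by a two-dimensional face $F$.

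CHIP needs checking only in the last case, at a nonzero point $w$ of a boundary ray of $F$. There $T_C(w)\cap\operatorname{span}F$ contains the halfplane $T_F(w)$. It is not the whole plane, because $L_w=\mathbb Rw$. So it equals $T_F(w)$, and $C$ is angular.

For instance, let $Z=\{s_1,s_2,\dots\}\subseteq[0,1]$ be compact and countably infinite. Put $\varphi(s):=\sum_k2^{-k}|s-s_k|$ and $D:=\operatorname{conv}\{(s,\varphi(s)):s\in Z\}$. As $\varphi$ has a kink at every point of $Z$, the body $D$ qualifies. Theorem 3.3.(iii) then gives a pseudopolyhedral cone in $\mathbb R^4$ with a face whose space of extreme rays is homeomorphic to $Z$.

## 4. The three properties in every position

In this section,
$$\boxed{\dim X=n\ge4.}$$

**Theorem 4.1.** *A closed cone $K$ that has CHIP with every subspace of codimension two is polyhedral.*

**Proof.** *Claim 1: $K$ is pseudopolyhedral.* Let $H$ be a hyperplane, $x\in K\cap H$, and $d\in T_K(x)\cap H$. Since $n\ge4$, some subspace $W\subseteq H$ of codimension two in $X$ contains $x$ and $d$. Then $d\in T_{K\cap W}(x)\subseteq T_{K\cap H}(x)$.

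*Claim 2: $T_F(x)\cap z^\perp\subseteq T_{F\cap z^\perp}(x)$ for every face $F$ of $K$, every $z\in X$, and every $x\in F\cap z^\perp$.* By Claim 1 and Theorem 3.3.(ii), $F=K\cap y^\perp$ for some $y$. The subspace $y^\perp\cap z^\perp$ has codimension at most two, so it has CHIP with $K$. Therefore
$$T_F(x)\cap z^\perp\subseteq T_K(x)\cap y^\perp\cap z^\perp=T_{F\cap z^\perp}(x).$$

*Claim 3: $T_F(x)=F+\mathbb Rx$ for every face $F$ of $K$ and every $x\in F$.* We use induction on $\dim F$. Let $d\in T_F(x)$. If $d\in\operatorname{ri}T_F(x)$, then $d$ belongs to the dense convex subset $F+\mathbb Rx$.

Otherwise, there is $z\in F^\oplus\cap x^\perp$ that vanishes at $d$ but not on all of $F$. Then $G:=F\cap z^\perp$ is a face of $K$ of smaller dimension, and it contains $x$. Claim 2 and the induction hypothesis give $d\in T_G(x)=G+\mathbb Rx\subseteq F+\mathbb Rx$.

Claim 3 with $F=K$ and Fact 2.4 complete the proof. $\square$

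**Theorem 4.2.** *Let $K_1,K_2$ be closed cones, and consider the following conditions.*

(a) *Both cones are polyhedral.*

(b) *One cone equals $X$ or has dimension at most one.*

(c) *One cone is a hyperplane or a halfspace, and the other is pseudopolyhedral.*

*Then:*

(i) *$\{K_1,gK_2\}$ has CHIP for every rotation $g$ if and only if (a), (b), or (c) holds.*

(ii) *$\{K_1,gK_2\}$ has strong CHIP for every rotation $g$ if and only if it is linearly regular for every rotation $g$, if and only if (a) or (b) holds.*

**Proof.** All the statements are symmetric in $K_1$ and $K_2$.

*Claim 1: (a) or (b) implies linear regularity in every position.* For (a) this is Hoffman's bound, and the case $K_2=X$ is trivial. Suppose $\dim K_2\le1$, and put $C:=K_1\cap gK_2$. CHIP always holds at $0$, and $T_{gK_2}(x)=\mathbb Rx=T_C(x)$ at any nonzero $x\in C$. So the pair has CHIP, and Proposition 2.3.(iv) applies.

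*Claim 2: If $K_2$ is a hyperplane or a halfspace, then CHIP in every position means that $K_1$ is pseudopolyhedral, and strong CHIP in every position means that $K_1$ is polyhedral.* The nontransversal positions are those in which $gK_2^\oplus$ equals $\mathbb Ry$ or $-\mathbb R_+y$, respectively, for a nonzero $y\in K_1^\oplus$. Every such $y$ occurs, and $K_1^\oplus+gK_2^\oplus=K_1^\oplus+\mathbb Ry$. The claim follows from (1), Proposition 2.3, and Fact 2.4.

*Claim 3: If $K_1$ is not polyhedral, $\dim K_2\ge2$, and $\dim\operatorname{lin}K_2\le n-2$, then CHIP fails in some position.* Theorem 4.1 provides a subspace $W$ of codimension two, a point $x_1\in K_1\cap W$, and a vector
$$d_1\in\big(T_{K_1}(x_1)\cap W\big)\setminus T_{K_1\cap W}(x_1).$$
Here $x_1\ne0$, and both tangent cones contain the line $\mathbb Rx_1$. So we may take $x_1,d_1$ orthonormal. Since $\{K_1,W\}$ is not transversal, $W^\perp$ has an orthonormal basis $e_1,f_1$ with $e_1\in K_1^\oplus$.

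Let $x_2,d_2,e_2,f_2$ be the frame that Proposition 2.8 gives for $K_2$. For a suitable choice of the sign, there is a rotation
$$g:\ (x_2,d_2,e_2,f_2)\mapsto(x_1,d_1,-e_1,\pm f_1).$$
The vector $e_1$ is nonnegative on $K_1$ and nonpositive on $gK_2$. Hence
$$K_1\cap gK_2\subseteq K_1\cap g(K_2\cap e_2^\perp)\subseteq K_1\cap e_1^\perp\cap f_1^\perp=K_1\cap W.$$
Thus $d_1$ belongs to $T_{K_1}(x_1)\cap T_{gK_2}(x_1)$ but not to $T_{K_1\cap gK_2}(x_1)$. Claim 3 holds.

Claims 1 and 2 give the sufficiency of the stated conditions. Conversely, suppose that CHIP holds in every position and that (a) and (b) fail, with $K_1$ nonpolyhedral, say. By Claim 3, $\dim\operatorname{lin}K_2=n-1$, so $K_2$ is a hyperplane or a halfspace. By Claim 2, (c) holds and strong CHIP fails in some position. $\square$

## 5. Small rotations

We say that $\{K_1,K_2\}$ has a property *stably* if $\{K_1,gK_2\}$ has it for all rotations $g$ in a neighbourhood of the identity. Transversality is an open condition, so only nontransversal pairs are of interest.

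**Theorem 5.1.** *Let $\{K_1,K_2\}$ be a nontransversal pair of closed cones, and put $C:=K_1\cap K_2$.*

(i) *If the pair has CHIP stably, then $C$ is angular.*

(ii) *If the pair has strong CHIP stably, then $C$ is polyhedral.*

*Conversely, for every angular cone $C\subseteq X$, the cone $C\times0$ is the intersection of a nontransversal pair in $X\times\mathbb R$ that has CHIP in every position.*

**Proof.** Put $S:=K_1^\oplus+K_2^\oplus$, so that $S^\oplus=C$. By Proposition 2.7, each cone $S+\mathbb Ry$ with $y\in S$ equals $K_1^\oplus+(gK_2)^\oplus$ for some rotations $g$ arbitrarily close to the identity.

In (i), these cones are therefore nearly closed, and Proposition 2.6.(i) applies. In (ii), they are closed, and Fact 2.4 applies.

For the converse, apply Theorem 3.1 to the cone of Proposition 2.6.(iv), and take the pair $\{K,Y\}$. It is not transversal, because $K\subseteq X\times\mathbb R_+$. $\square$

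**Corollary 5.2.** *For pairs of closed cones, stable strong CHIP is equivalent to stable linear regularity. Stable CHIP is equivalent to both when the cones are semialgebraic, but is strictly weaker in general, already in $\mathbb R^4$.*

**Proof.** Suppose that the pair has strong CHIP stably, or that it is semialgebraic and has CHIP stably. The same then holds at every nearby position. By Theorem 5.1 and Proposition 2.6.(iii), each such position is transversal or has a polyhedral intersection. It is linearly regular by Proposition 2.3.(iii) and (iv). Corollary 3.2 gives the last assertion. $\square$

**Remark 5.3.** The two conical examples of [4] are semialgebraic and not linearly regular. So suitable arbitrarily small rotations destroy even their CHIP. On the other hand, Corollary 5.2 shows that the cone of Corollary 3.2 is linearly regular with every hyperplane except $Y$. Thus a hyperplane with CHIP but without strong CHIP can be the only irregular one. A hyperplane with strong CHIP but without linear regularity never is.

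We finish by measuring the set of positions at which the three properties disagree. The argument is in the spirit of classical estimates for singular points of convex bodies [1] and for flats touching them in large sets [14].

**Theorem 5.4.** *Let $n\ge4$ and $N:=\dim SO(X)$. For closed cones $K_1,K_2$, the rotations $g$ for which $\{K_1,gK_2\}$ has CHIP but is not linearly regular form a countable union of Lipschitz images of subsets of $\mathbb R^{N-3}$. In particular, this set has Hausdorff dimension at most $N-3$.*

*For suitable cones, dimension $N-3$ is attained by the positions with CHIP but without strong CHIP. The same is true of the positions with strong CHIP but without linear regularity.*

**Proof.** Let $g$ be such a rotation. By Proposition 2.3, the pair is not transversal and its intersection is not polyhedral, so the intersection has dimension at least three. Hence $g$ extends to a tuple $(g,u,q_1,q_2,q_3)$ in which

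- $u$ is a unit vector, nonnegative on $K_1$ and nonpositive on $gK_2$;
- $q_1,q_2,q_3\in K_2$ are linearly independent, and $gq_j\in K_1$.

In particular, $u\perp gq_j$. For two such tuples, we have $\langle u',g'q_j\rangle\le0\le\langle u',gq_j\rangle$, and likewise with their roles exchanged. Thus
$$\langle u',(g'-g)q_j\rangle\le0\le\langle u,(g'-g)q_j'\rangle.\tag{3}$$

Fix a tuple $(\bar g,\bar u,\bar q_1,\bar q_2,\bar q_3)$, and define $\psi(g):=(\langle\bar u,g\bar q_j\rangle)_{j=1}^3$. The derivative of $\psi$ at $\bar g$ sends $\Omega\bar g$, with $\Omega$ skew, to $(-\langle\Omega\bar u,\bar g\bar q_j\rangle)_j$. It has rank three, because $\Omega\bar u$ ranges over $\bar u^\perp$, which contains the independent vectors $\bar g\bar q_j$. So $\psi$ extends to a chart $(\psi,\chi)$ near $\bar g$, where $\chi$ has values in $\mathbb R^{N-3}$ and, for some $\lambda>0$,
$$\|g'-g\|\le\lambda\big(\|\psi(g')-\psi(g)\|+\|\chi(g')-\chi(g)\|\big).$$

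If both tuples lie in a small enough neighbourhood of the fixed one, then (3) yields
$$\|\psi(g')-\psi(g)\|\le\|g'-g\|/(2\lambda).$$
Hence $\|g'-g\|\le2\lambda\|\chi(g')-\chi(g)\|$, so on these tuples $g$ is a Lipschitz function of $\chi(g)$. Countably many such neighbourhoods cover all tuples. This proves the upper bound.

For sharpness, let $\{K,Y\}$ be the cone and hyperplane in $\mathbb R^4$ from Corollary 3.2 or from [4, Corollary 3.2]. The latter pair has strong CHIP but is not linearly regular. Put $K_1:=K\times\mathbb R^{n-4}$ and $K_2:=Y\times0$.

The rotations for which $gK_2$ lies in the hyperplane $Y\times\mathbb R^{n-4}$ and projects onto $Y$ form a nonempty submanifold of codimension three. For each of them, a shear along $0\times\mathbb R^{n-4}$ preserves $K_1$ and maps $gK_2$ onto $K_2$. The three properties are invariant under linear isomorphisms, and $\{K_1,K_2\}$ has the same ones as $\{K,Y\}$. $\square$

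## References

[1] R. D. Anderson, V. L. Klee: Convex functions and upper semi-continuous collections, Duke Mathematical Journal 19 (1952) 349–357.

[2] H. H. Bauschke, J. M. Borwein: On the convergence of von Neumann's alternating projection algorithm for two sets, Set-Valued Analysis 1(2) (1993) 185–212.

[3] H. H. Bauschke, J. M. Borwein, W. Li: Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, Mathematical Programming 86(1) (1999) 135–160.

[4] H. H. Bauschke, J. M. Borwein, P. Tseng: Bounded linear regularity, strong CHIP, and CHIP are distinct properties, Journal of Convex Analysis 7(2) (2000) 395–412.

[5] J. M. Borwein, W. B. Moors: Stability of closedness of convex cones under linear mappings, Journal of Convex Analysis 16(3) (2009) 699–705.

[6] S. T. Dinh, T. S. Pham: Stability of closedness of closed convex sets under linear mappings, arXiv:2001.07896.

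[7] A. J. Hoffman: On approximate solutions of systems of linear inequalities, Journal of Research of the National Bureau of Standards 49 (1952) 263–265.

[8] V. Klee: Some characterizations of convex polyhedra, Acta Mathematica 102 (1959) 79–107.

[9] B. F. Lourenço, V. Roshchina, J. Saunderson: Amenable cones are particularly nice, arXiv:2011.07745.

[10] H. Mirkil: New characterizations of polyhedral cones, Canadian Journal of Mathematics 9 (1957) 1–4.

[11] G. Pataki: On the closedness of the linear image of a closed convex cone, Mathematics of Operations Research 32(2) (2007) 395–412.

[12] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton, NJ, 1970.

[13] V. Roshchina, L. Tunçel: Facially dual complete (nice) cones and lexicographic tangents, arXiv:1704.06368.

[14] V. A. Zalgaller: $k$-dimensional directions singular for a convex body $F$ in $\mathbb R^n$ (Russian), Zap. Nauchn. Sem. LOMI 27 (1972) 67–72.
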